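# Compressed Sensing with Arbitrary Priors in Arbitrary Norms via $L_1$ Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the norms in which every compressible signal can be recovered from few linear measurements. For Euclidean error, Jalal, Karmalkar, Dimakis and Price showed that $O(\log \mathrm{Cov})$ measurements suffice for every prior, where $\mathrm{Cov}$ is its approximate covering number. We prove that the same holds in a norm on $\mathbb R^n$, up to polylogarithmic factors, *if and only if* the norm embeds linearly into $L_1$ with polylogarithmic distortion. The lower bound applies to noiseless, adaptive measurements designed for the prior. The upper bound uses a prior-independent random matrix and posterior sampling, and loses only a constant factor in the error.

For an individual prior in any norm, we introduce a *separation number*. Together with the covering number, it gives upper and lower bounds on robust recovery, with or without adaptivity. We also show that the nuclear norm on $d\times d$ matrices costs $\tilde\Theta(d^{2/3})$ nonadaptive measurements per bit in the worst case.

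## 1 Introduction

Compressed sensing rests on the principle that a signal described by few bits can be recovered from few linear measurements. Formally, a signal $x^*\in\mathbb R^n$ is drawn from a distribution $R$, and we observe $y=Ax^*$ for some $A\in\mathbb R^{m\times n}$. We want an estimate with

$$\|\hat x-x^*\|\le D\eta$$

with high probability, for a small factor $D$. The number of bits needed to describe $x^*$ to accuracy $\eta$ is about $\log\mathrm{Cov}_{\eta,\delta}(R)$. Here $\mathrm{Cov}_{\eta,\delta}(R)$ is the least number of balls of radius $\eta$ that cover mass $1-\delta$ of $R$.

For the Euclidean norm, the principle was established for sparse vectors [CRT06], then for generative models [BJPD17], and finally for all distributions [JKDP21]. The last result shows that $O(\log\mathrm{Cov})$ Gaussian measurements suffice, even if $R$ is known only up to a small Wasserstein error.

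Euclidean error is often the wrong criterion. One wants $\ell_\infty$ when a single pixel matters, earth mover distance when small displacements do not, and the nuclear norm for quantum states. In such norms, covering numbers can mislead.

For example, in $\ell_\infty^n$ let $P_1$ be uniform on $10e_1,\dots,10e_n$, and let $P_2$ be uniform on the rows of a Hadamard matrix multiplied by $5$. Each consists of $n$ points at mutual distance $10$. Now perturb the signal by a vector of norm at most $1$. For $P_2$, reading $O(\log n)$ random coordinates identifies the point. For $P_1$, a Gaussian perturbation hides the spike from any $o(n/\log n)$ measurements.

This raises two questions. In which norms does the covering number control the number of measurements? And in the other norms, what else about a prior determines its cost?

### 1.1 Contributions

Our main theorem answers the first question. For a norm on $\mathbb R^n$, its *$L_p$ distortion* $c_p$ is the infimum of those $c$ for which some linear $T:\mathbb R^n\to L_p$ satisfies $\|x\|\le\|Tx\|_p\le c\|x\|$ for all $x$.

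**Theorem 1.1.** *There is a universal constant $D_0$ such that the following holds for every norm on $\mathbb R^n$ and every $\eta>0$.*

*(a) For $D\ge D_0$ there is a random matrix ensemble, depending only on the norm and $D$, with this property. For every distribution $R$ and $\delta\in(0,1/8)$, posterior sampling from*

$$m=O\Big(\big(1+(c_1/D)^2\log n\big)\,\log\big(\mathrm{Cov}_{\eta,\delta}(R)/\delta\big)\Big)$$

*measurements has error at most $D\eta$ with probability at least $1-8\delta$.*

*(b) For $D\ge1$ there is a distribution $R$ with $\log\mathrm{Cov}_{\eta,0}(R)=O(\log n)$ on which error $D\eta$ with probability $0.9$ requires*

$$m=\Omega\big(c_1/(D\log n)\big)$$

*measurements. This holds even if they are noiseless, adaptive and designed for $R$.*

Call the ratio of $m$ to $\log\mathrm{Cov}$ the *overhead*. Up to logarithms, the worst-case overhead lies between $c_1/D$ and $1+(c_1/D)^2$. Section 5 shows that both ends occur, so no bound in terms of $c_1$ can close this gap.

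The two parts combine to give a conversion between algorithms. Suppose every prior has its own adaptive scheme with overhead $\kappa$ and factor $D$. Then one nonadaptive ensemble handles all priors with the *constant* factor $D_0$ and overhead $O(\kappa^2D^2\log^5 n)$.

For measurements that do not depend on the prior, the classification is free of logarithms.

**Theorem 1.2.** *(a) For every norm there is a distribution on rows such that, for every $R$ and $\delta\in(0,1/4)$, posterior sampling from $O(\log(\mathrm{Cov}_{\eta,\delta}(R)/\delta))$ i.i.d. rows has error $O(c_{1/2}\,\eta)$ with probability at least $1-4\delta$.*

*(b) Fix a possibly adaptive way of making $m$ measurements, and let $D\ge1$. If every $R$ with $\mathrm{Cov}_{\eta,0}(R)\le2$ has a decoder with error $D\eta$ with probability $0.9$, then $c_{1/2}=O(Dm^2)$.*

So a family of norms admits prior-independent recovery with constant overhead and constant $D$ exactly when $c_{1/2}$ is bounded. The proofs also answer the second question, through the following contributions.

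**Contribution 1: Separation numbers.** For linear $T:\mathbb R^n\to L_1$ with operator norm $\|T\|$, define

$$\|v\|_T=\min_z\max\{\|z\|,\ \|T(v+z)\|_1\}.$$

This is a seminorm, and $\|v\|_T\le\|v\|$. We have $\|v\|_T\ge\eta$ exactly when $\|T(v+z)\|_1\ge\eta$ for all $\|z\|\le\eta$. In words, no small perturbation can hide $v$ from $T$.

**Definition 1.3.** Call $x,x'$ *far* if $\|x-x'\|>\rho$. The *separation number* $\mathrm{Sep}_{\eta,\rho,\delta}(P)$ is the infimum of $\lambda$ for which there are a Borel set $S$ with $P(S)\ge1-\delta$ and a map $T$ with $\|T\|\le\lambda$ such that

$$\|x-x'\|_T\ge\eta\quad\text{for all far }x,x'\in S.$$

The *local separation number* $\mathrm{Sep}^{\rm loc}_{\eta,\rho,\delta}(P)$ asks instead for such a set $S$ and, for each $u\in\mathbb R^n$, a map $T_u$ with $\|T_u\|\le\lambda$ such that

$$\max\{\|x-u\|_{T_u},\|x'-u\|_{T_u}\}\ge\eta\quad\text{for all far }x,x'\in S.$$

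For $\rho>\eta$, a rescaled embedding gives $\mathrm{Sep}\le c_1\eta/(\rho-\eta)$. This is a constant in the Euclidean case with $\rho\ge2\eta$, which is why the quantity does not appear there. In the example above, with $\eta=1$, $\rho=5$ and $\delta\le1/2$, the map $x\mapsto x/n\in\ell_1^n$ gives $\mathrm{Sep}(P_2)\le1$. Khintchine's inequality gives $\mathrm{Sep}(P_1)=\Omega(\sqrt n)$.

**Contribution 2: Upper bound for every prior.** Up to logarithms, $(1+\mathrm{Sep}^2)\log\mathrm{Cov}$ nonadaptive measurements recover every distribution close to $P$ in Wasserstein distance. So do $(1+(\mathrm{Sep}^{\rm loc})^2)\log^2\mathrm{Cov}$ adaptive ones. See Theorem 3.6.

**Contribution 3: Lower bound for every prior.** Up to logarithms, any scheme with this robustness needs $\max\{\mathrm{Sep},\log\mathrm{Cov}\}$ nonadaptive measurements, or $\max\{\mathrm{Sep}^{\rm loc},\log\mathrm{Cov}\}$ adaptive ones. See Theorem 4.1. The upper and lower bounds are therefore polynomially related, except that they evaluate these quantities at different radii and failure probabilities.

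### 1.2 Related Work

Approximate covering numbers and the Euclidean theory are due to [JKDP21]. Later work varies the measurement process, covering general operators and noise [AH25], sensor placement [RHSA26] and one-bit measurements [MWL26]. Posterior sampling is within a factor of two of any decoder in any metric [JADPDT21]. We use this fact, but it does not say how many measurements are needed.

The closest upper bound is that of Backurs et al. [BIPRW16], who obtain sparse recovery in any norm that can be *estimated* from a small linear sketch. Their approximation factor is inherited from the sketch. Recovery turns out to be easier than estimation. Estimating the operator norm to a constant factor takes $\Omega(d^2)$ measurements [LW16], while its recovery overhead is $O(d)$.

The closest lower bound, and the model for our classification, is the theorem of Andoni, Krauthgamer and Razenshteyn [AKR15]. They show that an $s$-bit sketch estimating distances to a factor $D$ implies $c_{1-\varepsilon}=O(sD/\varepsilon)$ and $c_1=O(sD\log n)$. By their result, the norms singled out by Theorem 1.2 are exactly those with constant-size, constant-factor sketches. Their theorem does not apply directly here: our measurements have unbounded precision, and our decoder knows the candidate signals. Our proof uses no communication complexity.

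Several tools are borrowed. Stable sketches are due to Indyk [Ind06]. Lemma 3.2 is a variant of precision sampling [AKO11] and perfect $\ell_1$ sampling [JW18]. The elimination rule is a Scheffé tournament [DL01]. The local separation number is an analogue of the extended teaching dimension [Heg95]. Lower bounds from Gaussian perturbations of the signal appear in [PW11].

## 2 Background and Notation

Throughout, $n\ge2$ and $\|\cdot\|$ is an arbitrary norm on $\mathbb R^n$ with closed unit ball $B$. Covering numbers and Wasserstein distances $\mathcal W_p$ refer to this norm. By John's theorem we may choose coordinates with $\|x\|\le\|x\|_2\le\sqrt n\|x\|$. Euclidean space embeds isometrically into $L_p$ through a Gaussian vector, so $c_1\le\sqrt n$.

A *strategy* uses a random seed to choose $a_1,\dots,a_m$ and observes $y_k=\langle a_k,x^*\rangle$. It is *adaptive* if $a_k$ may depend on $y_1,\dots,y_{k-1}$. A *scheme* is a strategy together with a measurable decoder. We write $H(X)$ for the joint law of the seed and the answers on a random input $X$. *Posterior sampling* outputs a draw from $R$ conditioned on the seed and the answers.

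We use three standard results.

- **Stable vectors.** For linear $T:\mathbb R^n\to L_p$ with $p\le2$, there is a random vector $a$ such that $\langle a,x\rangle$ is distributed as $\|Tx\|_p$ times a standard symmetric $p$-stable variable. The case $p=1$ is Cauchy.
- **Dimension reduction** [Tal90]. Every $n$-dimensional subspace of $L_1$ embeds linearly into $\ell_1^N$ with distortion $2$, where $N=O(n\log n)$.
- **Mecke's formula** [LP17]. For a Poisson process $\Pi$ with intensity $\nu$ and nonnegative or integrable $F$, we have $\mathbb E\sum_{\omega\in\Pi}F(\omega,\Pi)=\int\mathbb E F(\omega,\Pi\cup\{\omega\})\,\nu(d\omega)$.

## 3 Upper Bound

### 3.1 Two-Ball Case

Suppose first that the signal lies in a small ball around either $0$ or $v$. The decoder may depend on $v$, but one matrix must serve many choices of $v$.

**Definition 3.1.** A random matrix $A$ is a *two-ball test* for $V\subseteq\mathbb R^n$ at radius $\varepsilon$ if each $v\in V$ has a rule $\psi_v$ such that, for all $\|z\|\le\varepsilon$,

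$$\Pr[\psi_v(A,Az)=1]\le\tfrac13,\qquad\Pr[\psi_v(A,A(v+z))=1]\ge\tfrac23 .$$

By repetition, any two constants with a gap between them can replace $1/3$ and $2/3$.

Estimating $\|Tx^*\|_1$ is not enough, because $Tz$ may be much longer than $Tv$. However, if $\|v\|_T$ is large, then a bounded functional on $\ell_1$ separates the images of the two balls. We estimate that functional instead.

**Lemma 3.2.** *For $L\ge1$ there are a random matrix $G$ with $N$ columns and $O(L^2\log(2NL))$ rows, and estimators $\Xi_h(G,Gw)$ for $h\in[-1,1]^N$, with this property. For each $w$ with $\|w\|_1\le L$ there is $\kappa\in[1/2,4/3]$ such that, for each $h$,*

$$\Pr\big[\,|\Xi_h-\kappa\langle h,w\rangle|\le0.05\,\big]\ge0.9 .$$

Write $t(\lambda)=1+\lambda^2\log(n+\lambda)$.

**Lemma 3.3.** *If $\|T\|\le\lambda$, then $\{v:\|v\|_T\ge\eta\}$ has a two-ball test at radius $\eta/10$ with $O(t(\lambda))$ rows. The law of the matrix depends only on $T$ and $\lambda$.*

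### 3.2 Going Beyond Two Balls

**Many balls.** We run the test on pairs of candidates and discard the losers.

**Lemma 3.4.** *Suppose $V=-V$ has a two-ball test at radius $\varepsilon$ with $q$ rows. Let $C$ be a finite set and $\delta\le1/2$. From $O(q\log(|C|/\delta))$ measurements one can discard points of $C$ so that the following holds. If $x^\circ\in C$ and $\|x^*-x^\circ\|\le\varepsilon$, then with probability $1-\delta$ the point $x^\circ$ survives and every $x\in C$ with $x^\circ-x\in V$ is discarded.*

**Adaptivity.** A local map $T_u$ is useful only around $u$. The next lemma combines local maps into one that makes progress wherever the signal lies.

**Lemma 3.5.** *Let $S$ and maps $T_u$ of norm at most $\lambda$ satisfy the local condition of Definition 1.3. For every finite $C\subseteq S\cap rB$ there is $T$ with $\|T\|=O(\lambda\log(2+r/\eta))$ such that each set*

$$C_T(c)=\{x\in C:\|x-c\|_T\le\eta/8\},\qquad c\in C,$$

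*has at most $2|C|/3$ points or has diameter at most $\rho$.*

Together these give the full upper bound.

**Theorem 3.6.** *Let $P$ be any distribution, let $\delta\in(0,1/4)$, and put $k=\log(\mathrm{Cov}_{\eta/400,\delta}(P)/\delta)$.*

*(i) If $\lambda>\mathrm{Sep}_{\eta,\rho,\delta}(P)$, there is a nonadaptive scheme with $O(t(\lambda)\,k)$ measurements.*

*(ii) If $P$ is supported in $rB$ and $\lambda>\mathrm{Sep}^{\rm loc}_{\eta,\rho,\delta}(P)$, there is an adaptive scheme with $O\big(t(\lambda\log(2+r/\eta))\,k^2\big)$ measurements.*

*Each scheme has error at most $\rho+\eta/100$ with probability at least $1-4\delta$, on every $R$ such that $\mathcal W_p(R,P)\le\delta^{1/p}\eta/200$ for some $p\in[1,\infty]$.*

The proofs for this section are in Appendix A.

## 4 Lower Bound

One exact measurement recovers any finitely supported prior. A lower bound for every prior must therefore ask for some robustness. We ask for the Wasserstein robustness that Theorem 3.6 provides, and place no restriction on the size or precision of the measurements.

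**Theorem 4.1.** *Suppose a scheme with $m\ge1$ measurements has error at most $\rho$ with probability at least $1-\delta$ on every $R$ with $\mathcal W_\infty(R,P)\le2\eta$. Let $\delta<0.1$ and $\rho'=2\rho+4\eta$. Then*

$$m=\Omega\big(\mathrm{Sep}^{\rm loc}_{\eta,\rho',10\delta}(P)/\log n\big).$$

*If the scheme is nonadaptive, this holds with $\mathrm{Sep}$ in place of $\mathrm{Sep}^{\rm loc}$. If $P$ is supported in $rB$, then in either case also*

$$m=\Omega\big(\log\mathrm{Cov}_{\rho',10\delta}(P)/\log(2+nr/\eta)\big).$$

The main step turns an arbitrary strategy into a linear map to $L_p$.

**Lemma 4.2 (Stable noise).** *There are $K_1=O(\log n)$ and $K_{1/2}=O(1)$ with this property. For $p\in\{1/2,1\}$ and any distribution $\mu$ on $B$, there is a random vector $Z$ with $\Pr[\|Z\|\ge K_p]\le0.01$ such that every strategy with $m$ measurements yields a linear $T:\mathbb R^n\to L_p$ satisfying*

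$$\int\|Tz\|_p^p\,\mu(dz)\le4m,\qquad TV\big(H(Z),H(v+Z)\big)\le0.11+10\|Tv\|_p^p\quad\text{for all }v .$$

The noise is a sum of vectors drawn from $\mu$, with Gaussian coefficients whose scales are heavy-tailed. Given the vectors and scales it is Gaussian, so the strategy sees a shift through a random Hilbert seminorm of rank $m$. The leverage scores of the summands add up to at most $m$. Mecke's formula converts this into a bound on the $p$-th moment of a fresh vector.

The second step removes the dependence on $\mu$.

**Lemma 4.3.** *Let $p\in\{1/2,1\}$. Suppose that each finitely supported distribution $\mu$ on $B$ has a map $T_\mu$ with $\int\|T_\mu z\|_p^p\,d\mu\le M$. Then there is $T$ with $\|T\|^p\le7M$ such that $\|T\cdot\|_p^p$ is a finite convex combination of the functions $\|T_\mu\cdot\|_p^p$.*

For Theorem 1.1(b), we also need large distortion to be witnessed by few vectors.

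**Lemma 4.4.** *There are a distribution $\mu$ on $B$ and unit vectors $v_1,\dots,v_N$, with $N=16n^4$, such that every linear $T:\mathbb R^n\to L_1$ satisfies*

$$\frac1N\sum_i\|Tv_i\|_1\le\frac2{c_1}\int\|Tz\|_1\,\mu(dz).$$

The proofs for this section are in Appendix B.

## 5 Examples

**Image norms.** The norms $\ell_p$ with $1\le p\le2$ have $c_1=1$, as does any norm of the form $\|Wx\|_1$. They have constant overhead by Theorem 1.2, since $L_1$ embeds isometrically into $L_{1/2}$. For $p>2$ we have $c_1=\Theta(n^{1/2-1/p})$, so the overhead is polynomial in $n$.

The earth mover norm on a planar grid with $n$ pixels has $c_1=O(\log n)$ [Cha02, IT03]. Theorem 1.1 therefore gives constant-factor recovery of *every* prior with overhead $O(\log^3n)$. For sparse images, constant-factor recovery was shown in [IP11].

**Matrix norms.** The following three norms on $d\times d$ matrices have the same distortion but different overheads. Here $x_i$ is the $i$-th row of $x$.

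| Norm | $c_1$ | Exponent $\alpha$ |
|---|---|---|
| Cascaded, $(\sum_i\lVert x_i\rVert_1^2)^{1/2}$ | $\Theta(\sqrt d)$ | $1/2$ |
| Nuclear | $\Theta(\sqrt d)$ | $2/3$ |
| Operator | $\Theta(\sqrt d)$ | $1$ |

**Theorem 5.1.** *For each norm in the table:*

*(a) With a prior-independent random matrix having $O(d^\alpha\log(\mathrm{Cov}_{\eta,\delta}(R)/\delta))$ rows, posterior sampling has error $O(\eta)$ with probability at least $1-4\delta$.*

*(b) For each constant $D\ge1$ there is $R$ with $\log\mathrm{Cov}_{\eta,0}(R)=O(\log d)$ on which error $D\eta$ with probability $0.9$ requires $\Omega(d^\alpha/\log^4d)$ nonadaptive measurements.*

The exponent $2/3$ comes from balancing two costs. With $r^2$ measurements one can remove the top $r$ singular directions of a perturbation. Averaging out the rest then takes $d/r$ measurements. Appendix C proves the theorem and, for completeness, verifies the distortions.

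## 6 Conclusion

Up to polylogarithmic factors, linear measurements are as efficient as bits exactly in the norms that are close to subspaces of $L_1$. In other norms, the additional cost of a prior is governed by its separation number.

Our decoders search over a cover and are not computationally efficient. We have also not determined whether Theorem 1.2(b) holds with $c_1$ in place of $c_{1/2}$. This is tied to Kwapień's embedding problem, discussed in [AKR15].

## A Upper Bound Proofs

### A.1 Proof of Lemma 3.2

Put $\tau=34L$ and $r=\lceil8\log(200\tau N^2)\rceil$. We describe one block of $r$ rows. Let $\Pi$ be a Poisson process on $[N]\times(0,1]\times\{\pm1\}^r$ whose intensity is the product of counting, Lebesgue and uniform measure. The block measures

$$Y=\sum_{(i,u,\epsilon)\in\Pi}\frac{w_i}{u}\,\epsilon\in\mathbb R^r .$$

Write $e_\epsilon=\langle Y,\epsilon\rangle/r$. Call $(i,u,\epsilon)\in\Pi$ *selected* if $|e_\epsilon|\ge\tau$ and $\|Y-e_\epsilon\epsilon\|_2\le\tau\sqrt r/4$. Set $\xi=\tau\sum_{\rm selected}h_i\,\mathrm{sign}(e_\epsilon)$.

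*Mean.* Let $\epsilon$ be uniform and independent of $\Pi$. Put $e=e_\epsilon$, and let $F$ be the event $\|Y-e\epsilon\|_2\le\tau\sqrt r/4$. Adding $(i,u,\epsilon)$ to $\Pi$ increases $e$ by $w_i/u$ and leaves $Y-e\epsilon$ unchanged. With $\phi(s)=\mathrm{sign}(s)1\{|s|\ge\tau\}$, Mecke's formula gives

$$\mathbb E\xi=\tau\sum_ih_i\,\mathbb E\Big[1_F\int_0^1\phi(w_i/u+e)\,du\Big].$$

On $F\cap\{|e|>\tau/2\}$ we have $Y\ne0$ and $|\langle Y,\epsilon\rangle|\ge\sqrt r\|Y\|_2/2$. By Hoeffding's inequality this has probability at most $2e^{-r/8}$, so it contributes at most $0.01$ in absolute value.

When $|e|\le\tau/2$, the integral equals $w_i/(\tau-e\,\mathrm{sign}\,w_i)$. Replacing $\epsilon$ by $-\epsilon$ preserves $F$ and flips $e$. Averaging the two signs gives

$$|\mathbb E\xi-\kappa\langle h,w\rangle|\le0.01,\qquad\kappa=\mathbb E\Big[\frac{\tau^2}{\tau^2-e^2};\ F,\ |e|\le\tau/2\Big]\le\frac43 .$$

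The expected number of points with $|w_i|/u>\tau$ is at most $L/\tau$. The expected sum of $(w_i/u)^2$ over the other points is at most $L\tau$. Hence $\Pr[\|Y\|_2>\tau\sqrt r/4]\le17L/\tau=1/2$. Outside this event, both $F$ and $|e|\le\tau/2$ hold. So $\kappa\ge1/2$.

*Variance.* Each selected sign vector makes an angle of at most $\arctan(1/4)$ with the line through $Y$. Two selected points therefore satisfy $|\langle\epsilon,\epsilon'\rangle|\ge r/2$. If $J$ points are selected, it follows that $\mathbb EJ(J-1)\le2N^2e^{-r/8}$. Since $J^2\le1+2J(J-1)$, we get $\mathbb E\xi^2\le2\tau^2$.

Let $\Xi_h$ be the average of $\xi$ over $O(\tau^2)$ independent blocks, and apply Chebyshev's inequality. ∎

### A.2 Proof of Lemma 3.3

Rescale so that $\eta=1$. By dimension reduction, after doubling $\lambda$ we may assume that $T$ maps into $\ell_1^N$ with $N=O(n\log n)$, without decreasing any $\|Tx\|_1$. Let $\|v\|_T\ge1$ and $\|z\|\le0.1$.

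*Case $\|Tv\|_1\ge\lambda$.* Here $\|Tz\|_1\le0.1\lambda$ and $\|T(v+z)\|_1\ge0.9\lambda$. Take one Cauchy measurement and output $1$ if its absolute value exceeds $0.3\lambda$. Each error probability is at most $1-\frac2\pi\arctan3<1/3$. Since $\|Tv\|_1\ge1$, this is the only case when $\lambda\le1$.

*Case $\|Tv\|_1<\lambda$.* The convex set $T(v+B)$ misses the open unit ball of $\ell_1^N$. So there is $h\in[-1,1]^N$ such that $f(x)=\langle h,Tx\rangle$ is at least $1$ on $v+B$. That is,

$$f(v)\ge1+\sup_B|f| .$$

Thus $f(v)\ge1$ and $|f(z)|\le0.1f(v)$. Apply Lemma 3.2 to $Tx^*$ with $L=2\lambda$. With probability $0.9$, the estimate is at most $\frac4{30}f(v)+0.05$ on input $z$, and at least $0.45f(v)-0.05$ on input $v+z$. The threshold $0.3f(v)$ separates these.

The test matrix consists of the rows from both cases. ∎

### A.3 Proof of Lemma 3.4

Repeat the test and take majorities, so that each error probability is at most $\delta/(2|C|)$. Discard $x\in C$ if, for some $x'\in C$ with $x'-x\in V$, the rule for $x'-x$ outputs $1$ on $y-Ax$.

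For $x=x^\circ$, every such rule receives $A(x^*-x^\circ)$ and should output $0$. If $x^\circ-x\in V$, the rule for $x^\circ-x$ receives $A((x^\circ-x)+(x^*-x^\circ))$ and should output $1$. A union bound over these at most $2|C|$ events proves the lemma. ∎

### A.4 Proof of Lemma 3.5

Put $\Lambda=\log(2+r/\eta)$ and $C_1=C$. While $|C_j|>|C|/2$, let $u_j$ be the mean of $C_j$ and let $T_j=T_{u_j}$. If $T_j$ satisfies the conclusion for $C$, we are done.

Otherwise some $B_j=C_{T_j}(c_j)$ has more than $2|C|/3$ points and contains a far pair. One point of that pair is at $T_j$-distance at least $\eta$ from $u_j$. By convexity,

$$\frac1{|C_j|}\sum_{x\in C_j}\|x-c_j\|_{T_j}\ge\|u_j-c_j\|_{T_j}\ge\frac{7\eta}8 .$$

Terms below $\eta/2$ contribute at most $\eta/2$, and every term is at most $2r$. Splitting the remaining terms into dyadic ranges gives $s_j\ge1$ such that

$$O_j=\{x\in C_j:\|x-c_j\|_{T_j}\ge s_j\eta/2\}$$

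has $\Omega(|C|/(s_j\Lambda))$ points. Put $C_{j+1}=C_j\setminus O_j$.

When the loop ends, let $T$ be the $L_1$ direct sum of the maps $T_j/s_j$. The sets $O_j$ are disjoint, so $\sum_j1/s_j=O(\Lambda)$ and $\|T\|=O(\lambda\Lambda)$. For $x\in O_j$ and $x'\in B_j$,

$$\|x-x'\|_T\ge\|x-x'\|_{T_j}/s_j\ge3\eta/8 .$$

The sets $O_j$ cover at least half of $C$. So any subset with more than $2|C|/3$ points meets some $O_j$ and also meets $B_j$. It cannot lie in a $T$-ball of radius $\eta/8$. ∎

### A.5 Proof of Theorem 3.6

Take $S$ from Definition 1.3 and intersect it with the support of $P$. Take an optimal cover at radius $\eta/400$, and form $C$ by picking one point of $S$ from each ball that meets $S$.

Couple $x^*\sim R$ optimally with $x\sim P$. By Markov's inequality, $\|x^*-x\|\le\eta/200$ with probability $1-\delta$. With probability $1-2\delta$, the point $x$ lies in both $S$ and the cover. So with probability $1-3\delta$, some $x^\circ\in C$ has $\|x^*-x^\circ\|\le\eta/100$.

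For (i), apply Lemmas 3.3 and 3.4 to the map $T$ from the definition, and output any survivor. With probability $1-\delta$, the point $x^\circ$ survives and every survivor is within $\rho$ of it.

For (ii), proceed in rounds. Apply Lemma 3.5 to the current survivors. Then apply Lemmas 3.3 and 3.4, with fresh measurements, to $V=\{v:\|v\|_T\ge\eta/8\}$ at radius $\eta/80$. In a successful round $x^\circ$ survives, and the survivors either shrink by a factor $2/3$ or have diameter at most $\rho$. So $J=O(\log(2|C|))$ rounds suffice. Give each round failure probability $\delta/J$, and output any final survivor. ∎

### A.6 Proofs of Theorems 1.1(a) and 1.2(a)

Given the measurements, a posterior sample has the same law as $x^*$. If some decoder is within $b$ of $x^*$ with probability $1-\beta$, it is therefore within $b$ of the sample with the same probability. So posterior sampling has error at most $2b$ with probability $1-2\beta$.

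For Theorem 1.1(a), take $D_0=2000$. Apply Theorem 3.6(i) with $P=R$, scale $\eta'=400\eta$ and $\rho=0.4D\eta$. Take $S=\mathbb R^n$, and let $T$ be an embedding of distortion at most $2c_1$, multiplied by $\eta'/(\rho-\eta')$. Then $\|T\|\le4000c_1/D\le2\sqrt n$, and $T$ does not depend on $R$. Posterior sampling has error at most $2\rho+8\eta\le D\eta$.

For Theorem 1.2(a), take a $1/2$-stable row for an embedding of distortion at most $2c_{1/2}$. For $\|z\|\le\eta$, its scale is at most $2c_{1/2}\eta$ on $z$ and at least $\|v\|-\eta$ on $v+z$. Thresholding gives a one-row two-ball test for $\{\|v\|\ge Cc_{1/2}\eta\}$, where $C$ is a large constant. Apply Lemma 3.4 to the centers of a cover. ∎

## B Lower Bound Proofs

### B.1 Proof of Lemma 4.2

*The noise.* Let $(t_j,z_j)$ be a Poisson process on $[1/n,\infty)\times B$ with the finite intensity $t^{-1-p}dt\,\mu(dz)$. With independent standard Gaussians $G\in\mathbb R^n$ and $g_j\in\mathbb R$, put

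$$Z=\frac G{\sqrt n}+\sum_jg_jt_jz_j,\qquad\Sigma=\frac In+\sum_jt_j^2z_jz_j^\top .$$

Given the process, $Z\sim\mathcal N(0,\Sigma)$. The probability that some $t_j$ exceeds $10^6$ is at most $0.002$. The remaining terms have expected total norm at most $1+\int_{1/n}^{10^6}t^{-p}dt$. Markov's inequality gives the stated $K_p$.

*The map.* Condition on the seed. We may assume that $m\le n$ and that the queries are linearly independent, since replacing a redundant query by a new one only adds information. Let $A=A(y)$ be the matrix of queries made when the answers are $y$. Define

$$[v]_{\Sigma,y}^2=(Av)^\top(A\Sigma A^\top)^{-1}Av\le v^\top\Sigma^{-1}v .$$

In particular, $[z]_{\Sigma,y}\le n$ for $z\in B$.

On input $\mathcal N(v,\Sigma)$, each answer has the same conditional law given the earlier answers as it would for the fixed matrix $A(y)$. So the density of the answers at $y$ is the $\mathcal N(Av,A\Sigma A^\top)$ density evaluated at $y$. Write $q_\Sigma(y)$ for this density when $v=0$.

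From now on, expectations are over the seed, $\Sigma$ and $y\sim q_\Sigma$. Let $g$ be a fresh standard Gaussian in $\mathbb R^m$. Define $Tv$ to be the random variable $\langle g,(A\Sigma A^\top)^{-1/2}Av\rangle$, normalized so that $\|Tv\|_p^p=\mathbb E[v]_{\Sigma,y}^p$.

*First inequality.* For every $y$,

$$\sum_j[t_jz_j]^2_{\Sigma,y}\le\mathrm{tr}\big((A\Sigma A^\top)^{-1}A\Sigma A^\top\big)=m .$$

Add a point $(t,z)$ to the process. Write $\Sigma'=\Sigma+t^2zz^\top$ and $\ell=t^2[z]^2_{\Sigma,y}$. The rank-one update formulas for the inverse and the determinant give

$$[tz]^2_{\Sigma',y}=\frac\ell{1+\ell},\qquad q_{\Sigma'}(y)\ge\frac{q_\Sigma(y)}{\sqrt{1+\ell}} .$$

Apply Mecke's formula to $\sum_j\int[t_jz_j]^2_{\Sigma,y}\,q_\Sigma(y)\,dy$. This yields

$$m\ge\int\mu(dz)\ \mathbb E\int_{1/n}^\infty\frac{\ell}{(1+\ell)^{3/2}}\,t^{-1-p}\,dt .$$

Substitute $u=t[z]_{\Sigma,y}$. The lower limit becomes at most $1$, so the inner integral is at least

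$$[z]_{\Sigma,y}^p\int_1^\infty\frac{du}{(1+u^2)^{3/2}}=\Big(1-\frac1{\sqrt2}\Big)[z]_{\Sigma,y}^p\ge\frac14[z]_{\Sigma,y}^p .$$

*Second inequality.* Condition on the seed and $\Sigma$. Let $A\Sigma A^\top=\Gamma\Gamma^\top$ be the Cholesky factorization, and put $\xi=\Gamma^{-1}y$ and $b=\Gamma^{-1}Av$. Under $q_\Sigma$, each $\xi_k$ is standard normal given the earlier answers. Each $b_k$ is determined by those answers, and $\|b\|_2=[v]_{\Sigma,y}$.

The log-likelihood ratio is $\Lambda=\sum_k(b_k\xi_k-b_k^2/2)$, and the total variation distance is $\mathbb E(1-e^\Lambda)_+$. Stop the sum just before $\sum b_k^2$ exceeds $0.01$. The stopped sum has expected absolute value at most $0.1+0.005$, and it equals $\Lambda$ when $[v]_{\Sigma,y}\le0.1$. Since $(1-e^\Lambda)_+\le\min\{1,|\Lambda|\}$, the distance is at most

$$0.11+\Pr\big[[v]_{\Sigma,y}>0.1\big].$$

Average over the seed and $\Sigma$, and apply Markov's inequality. ∎

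### B.2 Proof of Lemma 4.3

Let $\mathcal Z\subset B$ be a finite $1/2$-net of $B$. The convex hull of the vectors $(\|T_\mu z\|_p^p)_{z\in\mathcal Z}$ contains a point with all coordinates below $2M$. Otherwise a separating hyperplane would give a distribution on $\mathcal Z$ that contradicts the hypothesis.

A weighted direct sum $T$ realizes this convex combination. The function $\|T\cdot\|_p^p$ is subadditive, so $\|T\|^p\le2M+2^{-p}\|T\|^p$. Hence $\|T\|^p\le7M$. ∎

### B.3 Proof of Theorem 4.1

Rescale so that $\eta=K_1$. Call an input *bad* if the scheme fails on it with probability more than $0.1$. Let $U$ be the union of the open balls of radius $2\eta$ around bad inputs.

Countably many of these balls cover $U$. Moving each point of $U$ to the center of the first ball containing it transforms $P$ into some $R$ with $\mathcal W_\infty(R,P)\le2\eta$. Thus $P(U)\le10\delta$. Let $S$ be the complement of $U$.

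*Separation.* Fix $u\in\mathbb R^n$ and $\mu$. Apply Lemma 4.2 with $p=1$ to the strategy run on inputs translated by $u$, obtaining $Z$ and $T_\mu$.

Let $x,x'\in S$ satisfy $\|x-x'\|>\rho'$, and let $\|z\|,\|z'\|\le\eta$. On input $x+z+Z$, the output is within $\rho+2\eta$ of $x$ with probability at least $0.89$. The same holds for $x'+z'+Z$ and $x'$. The two output regions are disjoint, so the two laws of the observations are at total variation distance at least $0.78$.

Comparing both laws with $H(u+Z)$ gives

$$\|T_\mu(x+z-u)\|_1+\|T_\mu(x'+z'-u)\|_1\ge0.056. \tag{1}$$

Convex combinations preserve (1). By Lemma 4.3, some $T$ with $\|T\|\le28m$ satisfies (1) for all such $x,x',z,z'$. For $T_u=36K_1T$ the sum is at least $2\eta$. Minimizing separately over $z$ and $z'$ shows that one of $\|x-u\|_{T_u}$ and $\|x'-u\|_{T_u}$ is at least $\eta$. So $\mathrm{Sep}^{\rm loc}=O(m\log n)$.

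For a nonadaptive strategy, translating both inputs does not change the total variation distance. One map $T_\mu$ then satisfies (1) for all $u$ at once, and so does $T$. Taking $u=x'$ and $z'=0$ gives $\mathrm{Sep}=O(m\log n)$.

*Covering.* Take a maximal subset of $S\cap rB$ with pairwise distances greater than $\rho'$. Its size $M$ is at least $\mathrm{Cov}_{\rho',10\delta}(P)$. Choose one of its points uniformly and add $\mathcal N(0,\eta^2I/(100n))$. This perturbation has norm less than $\eta$ with probability $0.99$, so the scheme identifies the point with probability at least $0.89$.

By Gram–Schmidt we may take the queries to be orthonormal. Given the past, each answer is then the output of a scalar Gaussian channel with signal-to-noise ratio at most $100n^2r^2/\eta^2$. Fano's inequality gives

$$0.89\log M\le\log2+\tfrac m2\log(1+100n^2r^2/\eta^2).\qquad∎$$

### B.4 Proof of Lemma 4.4

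Every linear map to $L_1$ has the form $(Tx)(\omega)=\langle a(\omega),x\rangle$. So it suffices to prove the inequality for a single functional $a$.

Suppose $c_1>1$, and work with continuous functions on the unit sphere of the norm. The cone of finite sums $\sum_i|\langle a_i,\cdot\rangle|$ misses the open convex set $\{f:1<f<c_1\}$. By Hahn–Banach, some nonzero signed measure $\sigma_+-\sigma_-$ is nonpositive on the cone and nonnegative on that set.

The second property says that $\sigma_+$ has at least $c_1$ times the mass of $\sigma_-$. Also $\sigma_-\neq0$, since the cone contains a strictly positive function. Normalizing gives distributions $\nu$ and $\mu_0$ with

$$\mathbb E_\nu|\langle a,v\rangle|\le c_1^{-1}\,\mathbb E_{\mu_0}|\langle a,z\rangle|\quad\text{for all }a .$$

If $c_1=1$, any choice $\nu=\mu_0$ on the sphere satisfies this.

Draw $v_1,\dots,v_N$ from $\nu$. By symmetrization and contraction, the largest deviation of the empirical mean over $\|a\|_2\le1$ has expectation at most $4\sqrt{n/N}=n^{-3/2}\le1/(c_1n)$. Fix a sample that achieves this bound.

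Let $\mu$ be the equal mixture of $\mu_0$ and the uniform distribution on $e_1,\dots,e_n$. Then

$$\frac1N\sum_i|\langle a,v_i\rangle|\le\frac1{c_1}\Big(\mathbb E_{\mu_0}|\langle a,z\rangle|+\frac{\|a\|_2}n\Big)\le\frac2{c_1}\mathbb E_\mu|\langle a,z\rangle| .\qquad∎$$

### B.5 Proofs of Theorems 1.1(b) and 1.2(b)

**Claim B.1.** *Suppose $\Pr[\|Z\|\ge\eta]\le0.01$. Let $v_1,\dots,v_N$ be unit vectors and put $s=(2D+3)\eta$. Let $R$ be the law of $Z+\beta sv_I$ conditioned on $\|Z\|<\eta$, where $\beta\in\{0,1\}$ and $I\in[N]$ are uniform and independent. Then $\mathrm{Cov}_{\eta,0}(R)\le N+1$. Any scheme with error $D\eta$ with probability $0.9$ on $R$ satisfies*

$$\frac1N\sum_iTV\big(H(Z),H(sv_i+Z)\big)\ge0.78 .$$

*Proof.* The balls around $0$ and the points $sv_i$ cover $R$. A successful output has norm at most $(D+1)\eta$ exactly when $\beta=0$. So without the conditioning, the scheme determines $\beta$ with probability at least $0.89$. Convexity of total variation finishes the proof. ∎

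For Theorem 1.1(b), rescale so that $\eta=K_1$. Take $\mu$ and the $v_i$ from Lemma 4.4, and $Z$ from Lemma 4.2. The claim and the two lemmas give

$$0.78\le0.11+10\,s\cdot\frac2{c_1}\cdot4m .$$

Since $s=O(D\log n)$, we get $m=\Omega(c_1/(D\log n))$.

For Theorem 1.2(b), rescale so that $\eta=K_{1/2}$. For each $\mu$, apply Lemma 4.2 to the given strategy. The claim with $N=1$ gives $\|T_\mu(sv)\|_{1/2}^{1/2}\ge0.067$ for every unit vector $v$. Lemma 4.3 yields $T$ with the same lower bound and $\|T\|^{1/2}\le28m$. Its distortion is $O(sm^2)=O(Dm^2)$. ∎

## C Proof of Theorem 5.1

Each of the three norms is within a factor $\sqrt d$ of the Frobenius norm, so $c_1\le\sqrt d$. For the reverse bound we use the following consequence of the definition of $c_1$. If random matrices $v,z$ satisfy $\mathbb E|\langle a,v\rangle|\le\theta\,\mathbb E|\langle a,z\rangle|$ for all $a$, then

$$c_1\ge\frac{\mathbb E\|v\|}{\theta\,\mathbb E\|z\|}. \tag{2}$$

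For part (a), by Lemma 3.4 and Section A.6, it suffices to give a two-ball test at radius $1$ for $\{\|v\|\ge D\}$, with $D$ a large constant. Its input is $w\in\{z,v+z\}$, where $\|z\|\le1$.

For part (b), we use Claim B.1. We may fix the seed, so that the rows span a fixed $m$-dimensional space $E$ of matrices. Recall that shifting $\mathcal N(0,\Sigma)$ by $b$ moves it by at most $\frac12\|\Sigma^{-1/2}b\|_2$ in total variation.

### C.1 Operator Norm

*Distortion.* Take $z$ standard Gaussian and $v=e_ie_j^\top$ uniform. Then $\theta=O(1/d)$, and (2) gives $c_1=\Omega(\sqrt d)$.

*Upper bound.* Let $f$ be the outer product of the top singular vectors of $v$. For a standard Gaussian matrix $a$, the product $\langle a,f\rangle\langle a,w\rangle$ has mean $\langle f,w\rangle$ and variance at most $2\|w\|_F^2\le2d\|w\|^2$. Average $O(d)$ copies and threshold at $\|v\|/2$.

*Lower bound.* Take $Z=G/\sqrt d$ with $G$ standard Gaussian, so $\eta=O(1)$. Use the $d^2$ matrices $e_ie_j^\top$. The average squared whitened shift is $s^2m/d$, so $m=\Omega(d)$.

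### C.2 Cascaded Norm

*Distortion.* Let $v$ have one uniformly chosen row of random signs, and zeros elsewhere. Let $z$ have one random sign in each row $i$, at an independent uniform position $j_i$. Then $\|v\|=d$ and $\|z\|=\sqrt d$.

Given $a\neq0$, put $Y_i=a_{i,j_i}^2$ and rescale so that $\mathbb E(\sum_iY_i)^{1/2}=1/2$. Khintchine's inequality gives $\mathbb E|\langle a,z\rangle|\ge1/3$. Also $\Pr[\sum_iY_i\le1]\ge1/2$, which has two consequences.

- We have $\prod_i\mathbb Ee^{-Y_i}\ge1/(2e)$, so $\sum_i\mathbb E\min(Y_i,1)\le3$.
- Considering the events that exactly one $Y_i$ exceeds $1$ gives $\sum_i\mathbb E[\sqrt{Y_i};Y_i>1]\le1$.

So the entries of $a$ of size at most $1$ have squares summing to at most $3d$. The other entries have absolute values summing to at most $d$. Therefore $\mathbb E|\langle a,v\rangle|\le\frac1d\sum_i\|a_i\|_2\le3$, and (2) gives $c_1\ge\sqrt d/9$.

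*Lower bound.* This now follows from Theorem 1.1(b).

*Upper bound.* We scale and hash the rows, as in precision sampling [AKO11]. Take independent standard exponentials $e_i$, and hash the rows uniformly into $\lceil\sqrt d\rceil$ buckets. For each bucket, take one Cauchy measurement with scale $\sum_{i\in\text{bucket}}\|w_i\|_1/\sqrt{e_i}$.

Note that $\max_i\|w_i\|_1/\sqrt{e_i}$ has the law of $\|w\|/\sqrt{e_1}$. The decoder reads the bucket of the row that maximizes $\|v_i\|_1/\sqrt{e_i}$. Its scale $\sigma(\cdot)$ is a seminorm, and $\sigma(v)\ge\|v\|/2$ with probability at least $1-e^{-4}$. Moreover,

$$\mathbb E\sigma(z)\le\sqrt\pi\,\|z\|+\sqrt{\pi/d}\,\sum_i\|z_i\|_1\le2\sqrt\pi .$$

For large $D$, comparing the absolute value of that measurement with $\sqrt D$ is a two-ball test.

### C.3 Nuclear Norm: Upper Bound

We use two-sided Gaussian sketches, as in [LW17]. Let $r=\lceil d^{1/3}\rceil$ and $q=9Kr$, where $K$ is a large integer constant. We may assume $q\le d$, since otherwise $d$ is bounded.

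Take independent standard Gaussian matrices $L,M\in\mathbb R^{q\times d}$ and $M'\in\mathbb R^{(2r+1)\times d}$. Measure $LwM^\top$ and $LwM'^\top$, which is $O(d^{2/3})$ numbers. Write $v=v_1+v_2$, where $v_1$ carries the top $q/9$ singular values. Here $\|\cdot\|$ denotes the nuclear norm on matrices of any size.

*Case $\|v_1\|\ge\|v\|/2$.* With probability $0.9$, the restrictions of $L$ and $M$ to the singular spaces of $v_1$ have all singular values at least $\sqrt q/3$. In that event $\|Lv_1M^\top\|\ge q\|v\|/18$.

The matrix $Lv_2M^\top$ is independent of $Lv_1M^\top$ and symmetric in distribution. So $\|LvM^\top\|\ge q\|v\|/18$ with probability at least $0.45$. On the other hand, $\mathbb E\|LzM^\top\|\le q$. For $D>720$, the event $\|LwM^\top\|>20q$ therefore has probability at most $0.05$ when $w=z$, and at least $0.4$ when $w=v+z$.

*Case $\|v_2\|\ge\|v\|/2$.* Choose an orthogonal $F$ with $vF^\top=(vv^\top)^{1/2}$. Let $U$ be the projection onto the column space of $LwM'^\top$. Use the statistic

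$$\Xi=q^{-2}\big\langle(I-U)LwM^\top,\ LFM^\top\big\rangle .$$

Given $L$ and $M'$, its mean is $\bar\Xi=q^{-1}\mathrm{tr}((I-U)LwF^\top L^\top)$. Its variance is at most $2q^{-3}\|L\|_{\rm op}^2\|(I-U)Lw\|_F^2$.

By [HMT11, Theorem 10.5], with rank $r$ and oversampling $r+1$,

$$\mathbb E_{M'}\|(I-U)Lw\|_F\le\Big(2\sum_{j>r}\sigma_j(Lw)^2\Big)^{1/2}\le\sqrt{2/r}\,\|Lw\| .$$

Also $\mathbb E\|Lw\|\le\sqrt q\|w\|$ and $\mathbb E\|L\|_{\rm op}\le2\sqrt d$. Since $d\le r^3$, we get $|\Xi-\bar\Xi|=O(\|w\|/K)$ with probability $0.95$.

Whatever $U$ is, $z$ contributes at most $q^{-1}\|LzF^\top L^\top\|$ to $\bar\Xi$ in absolute value. This has expectation at most $1$.

For the contribution of $v$, put $\Delta=(v_2v_2^\top)^{1/2}$ and $W=L\Delta L^\top$. Since $U$ has rank at most $3r$, the contribution is at least $q^{-1}(\mathrm{tr}\,W-\sqrt{3r}\|W\|_F)$. Using $\mathrm{tr}\,\Delta^2\le9\|v\|^2/q$, we have

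$$\mathbb E\,\mathrm{tr}\,W\ge q\|v\|/2,\qquad\mathrm{Var}(\mathrm{tr}\,W)\le18\|v\|^2,\qquad\mathbb E\|W\|_F^2\le19q\|v\|^2 .$$

So $v$ contributes at least $(1/2-O(K^{-1/2}))\|v\|$ with probability $0.95$. For large $K$ and $D$, comparing $\Xi$ with $\|v\|/4$ is a two-ball test.

### C.4 Nuclear Norm: Lower Bound

By restricting to a block, assume $d$ is a power of two, and index coordinates by bit strings. Use the $d^2$ matrices defined by $v_{a,b}e_x=d^{-1}(-1)^{\langle b,x\rangle}e_{x\oplus a}$. They have nuclear norm $1$, are mutually orthogonal, and have average second moment $I/d^3$.

Taking $v$ uniform among them and $z=gh^\top$, with $g,h$ standard Gaussian, gives $\theta=O(d^{-3/2})$ in (2). So $c_1=\Omega(\sqrt d)$.

Fix $m\le d^2$. For an integer $r$ depending only on $m$ and $d$, let

$$Z=\frac1{rd}\Big(\frac G{\sqrt d}+\sum_{j\le r}\big(g_jh_j^\top+h_j'g_j'^\top\big)\Big),$$

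where all matrices and vectors are independent standard Gaussians. Then $\mathbb E\|Z\|\le3$, so we may take $\eta=300$. Given the $h_j$ and $h'_j$, the measurements are Gaussian. Their covariance form on $E$ is $(rd)^{-2}Q_r$, where

$$Q_k(a)=\|a\|_F^2/d+\sum_{j\le k}\big(\|ah_j\|_2^2+\|a^\top h_j'\|_2^2\big).$$

Put $\Phi_k=\mathrm{tr}\,Q_k^{-1}$. The average squared whitened shift is $s^2r^2\Phi_r/d$.

**Claim C.1.** *Let $\mathcal H=\sum_{i\le m}1/i$ and $\gamma=1/(43\mathcal H^2\sqrt m)$. If $\Phi_k\ge\sqrt m$, then $\mathbb E[\Phi_{k+1}\mid Q_k]\le(1-\gamma)\Phi_k$.*

*Proof.* Write $\Phi=\Phi_k$. Let $Q_k^{-1}$ have eigenvalues $\beta_1\ge\dots\ge\beta_m$ and orthonormal eigenmatrices $a_i\in E$. Some index $\ell$ has $\ell\beta_\ell\ge\Phi/\mathcal H$.

The matrices $\sum_j\beta_ja_ja_j^\top$ and $\sum_j\beta_ja_j^\top a_j$ both have trace $\Phi$. Let $\Pi$ and $\Pi'$ be their spectral projections onto eigenvalues above $2\Phi/\sqrt\ell$. Each has rank at most $\sqrt\ell/2$, so $\sum_i\|\Pi a_i\Pi'\|_F^2\le\ell/4$. Also

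$$1\le\|\Pi a_i\Pi'\|_F^2+\|(I-\Pi)a_i\|_F^2+\|a_i(I-\Pi')\|_F^2 .$$

After transposing if necessary, the matrices $b_i=(I-\Pi)a_i$ therefore satisfy $\sum_{i\le\ell}\|b_i\|_F^2\ge3\ell/8$.

Let $h=h_{k+1}$ and $W=\sum_j\beta_j(a_jh)(a_jh)^\top$. By the Woodbury identity, adding the form $\|ah\|_2^2$ decreases $\Phi$ by

$$\sum_i\beta_i^2\,(a_ih)^\top(I+W)^{-1}(a_ih).$$

Adding the transposed form can only decrease it further. Keep the terms with $i\le\ell$, and apply Cauchy–Schwarz using $\mathbb E\langle b_ih,a_ih\rangle=\|b_i\|_F^2$. The expected decrease is at least $\beta_\ell^2(3\ell/8)^2/J$, where

$$J=\mathbb E\sum_{i\le\ell}(b_ih)^\top(I+W)(b_ih)\le\ell+\sum_{i\le\ell}\sum_j\beta_j\big(\langle a_j,b_i\rangle^2+2\|a_j^\top b_i\|_F^2\big).$$

Since $\langle a_j,b_i\rangle=\langle b_j,a_i\rangle$, Bessel's inequality bounds the first part of the double sum by $\Phi$. The choice of $\Pi$ bounds the second part by $4\Phi\sqrt\ell$. As $\Phi\ge\sqrt m$, we get $J\le6\Phi\sqrt m$. The expected decrease is thus at least $\gamma\Phi$. ∎

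The sequence $\Phi_k$ is nonincreasing and starts at $md$. The claim gives $\mathbb E\Phi_{k+1}\le(1-\gamma)\mathbb E\Phi_k+\gamma\sqrt m$. Hence $\mathbb E\Phi_r\le2\sqrt m$ for

$$r=\lceil\gamma^{-1}\log(md)\rceil=O(\sqrt m\log^3d).$$

The expected average squared shift is then $O(D^2m^{3/2}\log^6d/d)$. If $m$ is a sufficiently small constant multiple of $d^{2/3}/\log^4d$, this contradicts Claim B.1 for every scheme with at most $m$ rows. ∎
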